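# Polynomial Expansion Precoding with Unbounded Channel Covariance: When the Order Must Grow with the Array

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated polynomial expansion (TPE) precoding approaches the rate of regularized zero-forcing (RZF) with an order $J$ that is independent of the number $M$ of antennas, provided that the channel covariance has bounded spectral norm. This condition fails for a half-wavelength linear array in Clarke's isotropic scattering. We ask which order is needed without it.

We consider Rayleigh fading with a common covariance, perfect channel knowledge, equal power weights, and a number of users proportional to $M$. For covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with a regular profile, an integral test decides whether a bounded order suffices. When it does not, the asymptotic rate loss is bounded above and below by exponentials in an effective order. This effective order is $J/\sqrt{\lambda_{\lceil\log M\rceil}}$ for coefficients computed from the statistics, and $J/\sqrt{\lambda_J}$ for coefficients computed from the channel realization. For the array above, a small fixed loss therefore requires the orders $\Theta((M/\log M)^{1/4})$ and $\Theta(M^{1/5})$, respectively. Below these scales, the per-user rate tends to zero at every fixed signal-to-noise ratio.

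## I. Introduction

Müller, Kammoun, Björnson, and Debbah [1] proposed to replace the inverse in RZF precoding by a matrix polynomial with $J$ terms. Two properties make this attractive: $J$ can stay fixed as the system grows, and the coefficients can be computed in advance from the channel statistics. Their simulations show only a modest gain from recomputing the coefficients for each realization.

The first property was established for multi-user detection by Honig and Xiao [2], and was related to orthogonal polynomials by Loubaton and Hachem [3]. TPE has also been analyzed with user-specific correlation and with multiple cells [4]–[6]. These analyses keep the order fixed and work with bounded spectra. In [1], the relevant hypothesis is that the covariance matrix $\boldsymbol\Phi$ has bounded norm.

This hypothesis excludes a standard model of rich scattering. When waves reach a half-wavelength linear array uniformly from all azimuths [7], their spatial frequencies accumulate at endfire, and $\|\boldsymbol\Phi\|_2$ grows like $\sqrt M$. RZF is insensitive to such eigenvalues, whereas a polynomial amplifies them.

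In this paper, we determine the required order, up to constants, for a class of spectra that contains this model and regular Weibull, log-normal, and power-law profiles. Both properties above can fail. For power laws, the order grows polynomially in $M$, and the exponent depends on whether the coefficients are statistical or instantaneous. A statistical design knows the largest eigenvalues of the Gram matrix to a vanishing relative error. Nevertheless, it gains only as much as if about $\log M$ of them were removed.

The closest earlier results concern iterative solvers. Placing zeros on outlying eigenvalues and using a Chebyshev polynomial on the rest is classical [8], and this is our instantaneous construction. Beckermann and Kuijlaars [9] described the gain from a discrete spectrum by potential theory. Velikanov and Yarotsky [10] obtained tight worst-case rates for operators with power-law spectra, where conjugate gradients have a better exponent than predefined step sizes. Polynomials that must be small on short intervals around the eigenvalues arise in finite-precision Lanczos theory [11], [12], and our statistical construction uses repeated zeros in that spirit. Worst-case bounds for all matrix-vector algorithms are given in [13], and fixed iteration counts on white sample covariance matrices are analyzed in [14].

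Our converse bounds hold for the given fading distribution and for all coefficient choices. To our knowledge, these bounds and the $\log M$ law are new.

### A. Notation

Vectors and matrices are boldface. The Euclidean or Frobenius norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and the supremum norm on $\mathbb R$ is $\|\cdot\|_\infty$. We write $T_n$ for the Chebyshev polynomial, $\operatorname{sinc}z=\sin z/z$, and $|\mathcal E|$ for Lebesgue measure. The positive constants $c,C$ may change from line to line. They depend only on the channel model and the signal-to-noise ratio (SNR).

## II. System Model

### A. Transmission Model

A base station with $M$ antennas serves $K$ single-antenna users over the channel $\mathbf H=[\mathbf h_1\ldots\mathbf h_K]$.

**Assumption A-1.** We have $\mathbf H=\boldsymbol\Phi^{1/2}\mathbf Z$, where $\mathbf Z$ has i.i.d. $\mathcal{CN}(0,1)$ entries. As $M\to\infty$, we have $M/K\to\zeta\in(0,\infty)$ and $\operatorname{tr}\boldsymbol\Phi\le CM$, and the empirical eigenvalue distribution of $\boldsymbol\Phi$ converges weakly to $\mu\neq\delta_0$.

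The base station knows $\mathbf H$ and uses a precoder $\mathbf G=[\mathbf g_1\ldots\mathbf g_K]$ with $\|\mathbf G\|^2=P$. The power $P$ and the noise variance $\sigma^2$ are fixed, and $\xi=\sigma^2/P$. The per-user rate is

$$R=\frac1K\sum_{k=1}^K\log_2(1+\mathrm{SINR}_k),\qquad \mathrm{SINR}_k=\frac{|\mathbf h_k^H\mathbf g_k|^2}{\sum_{n\ne k}|\mathbf h_k^H\mathbf g_n|^2+\sigma^2}.$$

### B. Model of the Covariance Spectrum

Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $\boldsymbol\Phi$. Put $\ell_j=\sqrt{\lambda_j}$, with $\ell_j=0$ for $j>M$. The next assumption replaces the bound on $\|\boldsymbol\Phi\|_2$.

**Assumption A-2.** There are constants $C_0\ge1$ and $a\in(0,\frac12)$, and a concave nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and slope at most $a$, such that

$$C_0^{-1}e^{\psi(\log(M/j))}\le 1+\ell_j\le C_0e^{\psi(\log(M/j))},\qquad j\le M,\tag{1}$$

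$$\ell_j-\ell_{j+1}\le C_0(1+\ell_j)/j,\qquad j\le M/2.\tag{2}$$

The profile $\psi$ describes the upper tail of the spectrum, and (2) excludes large gaps. With $N(u)=\#\{j\le M:\ell_j\ge u\}$, it follows from (1) that

$$\frac{1+\ell_i}{1+\ell_j}\le C\Big(\frac ji\Big)^a\quad(i\le j\le M),\qquad \ell_1\le CM^a,\qquad N(u)\le \frac{CM}{(1+u)^{1/a}}.\tag{3}$$

## III. Linear Precoding

### A. RZF Precoding in the Large System Limit

Let $\mathbf W=\mathbf H^H\mathbf H/K=\mathbf U\operatorname{diag}(x_1,\dots,x_K)\mathbf U^H$, where $x_1\ge\dots\ge x_K$. The matrix $\mathbf U$ can be taken Haar distributed and independent of the eigenvalues. Put

$$u_j=\sqrt{x_j},\qquad \nu_M=\frac1K\sum_j\delta_{x_j},\qquad \nu_{M,k}=\sum_j|U_{kj}|^2\delta_{x_j}.$$

**Theorem 1 (Adapted from [15]).** Under A-1, $\nu_M$ converges weakly, almost surely (a.s.), to a probability measure $\nu$. Its Stieltjes transform $m=m(z)$ satisfies, for $\operatorname{Im}z>0$,

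$$z=-\frac1m+\zeta\int\frac{\lambda\,d\mu(\lambda)}{1+\lambda m}.$$

In particular, $\nu\ne\delta_0$. Taking imaginary parts gives $\zeta\int\lambda^2|1+\lambda m|^{-2}d\mu\le|m|^{-2}$. The Cauchy–Schwarz inequality then gives $|zm|\le1+\sqrt\zeta$. Hence

$$\nu\text{ has a density at most }C/x\text{ on }(0,\infty).\tag{4}$$

For a continuous function $p$ on $[0,\infty)$, let $R(p)$ be the rate of the precoder $\mathbf G\propto\mathbf Hp(\mathbf W)$. We set $R(p)=0$ if this matrix vanishes. RZF corresponds to $p_\star(x)=1/(x+\xi)$. Define

$$\|p\|_M^2=\int x(x+\xi)|p|^2d\nu_M,\qquad E_M=\int\frac{\xi\,d\nu_M}{x+\xi}.$$

Let $\|p\|_\nu$ and $E_\star$ be the same quantities for $\nu$, and put

$$\overline R(p)=-\log_2\Big(E_\star+\min_{\gamma\in\mathbb C}\|\gamma p-p_\star\|_\nu^2\Big).$$

Since $\|p_\star\|_\nu^2=1-E_\star$, we have $\overline R(p)=0$ whenever $\|p\|_\nu=\infty$.

**Lemma 2.** Under A-1, the rates of all precoders are uniformly integrable, and the following statements hold.

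1. For every $p$, we have $R(p)\ge-\log_2(E_M+\|p-p_\star\|_M^2)$.
2. For each $\delta>0$, there is a constant $B_\delta$ such that, a.s. for all large $M$ and all $p$, the inequality $R(p)\ge\delta$ implies $\|p\|_M\le B_\delta\max_{[0,B_\delta]}|p|$.
3. Almost surely, along every subsequence on which $p_M\to p$ locally uniformly with $\|p\|_\nu>0$, we have $\limsup R(p_M)\le\overline R(p)$.

*Proof:* See Appendix B. ∎

Thus the mean rate of RZF converges to $r_\star=-\log_2E_\star>0$, whether or not $\|\boldsymbol\Phi\|_2$ is bounded.

### B. TPE Precoding with Statistical and Instantaneous Coefficients

TPE precoding of order $J$, with equal power weights, corresponds to a polynomial $p$ of degree less than $J$. The best mean rates with statistical and with instantaneous coefficients are

$$r^{\rm st}=\sup_{\deg p<J}\mathbb E\,R(p),\qquad r^{\rm in}=\mathbb E\sup_{\deg p<J}R(p).$$

The first class contains the design of [1], normalized to power $P$. The second allows the common polynomial to depend arbitrarily on $\mathbf H$. For $\bullet\in\{\mathrm{st},\mathrm{in}\}$, the rate loss is $\Delta^\bullet=\max(r_\star-r^\bullet,0)$. It is nonincreasing in $J$.

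## IV. Analysis of the TPE Order

### A. Light Tails

**Theorem 3.** Assume A-1, A-2, and $\int_0^\infty e^{-\psi(v)}dv=\infty$. Then

$$\lim_{J\to\infty}\limsup_{M\to\infty}\Delta^{\rm st}=0.$$

*Proof:* See Appendix C. ∎

The integral test is a form of Carleman's condition for the moment problem. The next result shows that it is also necessary.

### B. Heavy Tails

Let $J$ depend on $M$, and define the *effective orders*

$$t^{\rm st}=\frac{J}{1+\sqrt{\lambda_{\lceil\log M\rceil}}},\qquad t^{\rm in}=\frac{J}{1+\sqrt{\lambda_J}}.$$

**Theorem 4.** Assume A-1, A-2, and $\int_0^\infty e^{-\psi(v)}dv<\infty$. Let $\bullet\in\{\mathrm{st},\mathrm{in}\}$. If $t^\bullet\to t\in[0,\infty)$, then

$$e^{-C(1+t)}\le\liminf\Delta^\bullet\le\limsup\Delta^\bullet\le\log_2\Big(1+\frac{1-E_\star}{E_\star\cosh^2(ct)}\Big),\tag{5}$$

where $c$ and $C$ do not depend on $t$. Moreover, $\Delta^\bullet\to0$ if and only if $t^\bullet\to\infty$.

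*Proof:* See Appendices D and E. ∎

For power laws, the limiting rate below the critical scale can be identified exactly.

**Theorem 5.** Assume A-1 and A-2 with $\psi(v)=\alpha v/2$, where $0<\alpha<1$. Let $J_{\rm sat}$ be the largest integer strictly below $1/(2\alpha)$. If $J\ge J_{\rm sat}$ and $t^\bullet\to0$, then

$$r^\bullet\to\max_{\deg p<J_{\rm sat}}\overline R(p).$$

For $\alpha\ge\frac12$, this limit is zero.

*Proof:* See Appendix F. ∎

After the first $J_{\rm sat}$ stages, additional stages therefore give no asymptotic gain until their number reaches a power of $M$.

### C. Restoring a Bounded Order

The growth can be avoided by inserting a fixed filter between the stages.

**Theorem 6.** Assume only A-1. Fix $J$ and let $\mathbf D=(\mathbf I+\boldsymbol\Phi/J)^{-1}$. There is a deterministic polynomial $p$ of degree less than $J$ for which the precoder $\mathbf G\propto\mathbf{DH}\,p(\mathbf H^H\mathbf{DH}/K)$ satisfies $\liminf\mathbb ER\ge r_\star-C/\sqrt J$.

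*Proof:* Since $\mathbf D\preceq\mathbf I$, the rate is at least that of TPE on the channel $\mathbf D^{1/2}\mathbf H$. The normalized Gram matrix $\widetilde{\mathbf W}$ of this channel has norm at most $\Lambda=CJ$, a.s. for large $M$. Choose

$$1-(x+\xi)p(x)=\frac{T_J(1-2x/\Lambda)}{T_J(1+2\xi/\Lambda)}.$$

Lemma 2.1 gives $R\ge-\log_2(\widetilde E_M+Ce^{-c\sqrt J})$, where $\widetilde E_M=\frac\xi K\operatorname{tr}(\widetilde{\mathbf W}+\xi\mathbf I)^{-1}$.

Split the spectrum of $\boldsymbol\Phi$ at $\sqrt J$. This writes $\mathbf W-\widetilde{\mathbf W}$ as a sum of two positive semidefinite matrices. One has rank at most $CM/\sqrt J$, and the other is at most $\mathbf W/\sqrt J$. Hence $\widetilde E_M\le E_M+C/\sqrt J$. ∎

The filter costs at most $O(M^2)$ operations per stage, which is the same order as a channel product.

## V. Application to Correlation Models

Clarke's model for a half-wavelength uniform linear array is

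$$[\boldsymbol\Phi]_{mn}=\mathrm J_0\big(\pi(m-n)\big),\tag{6}$$

where $\mathrm J_0$ is the Bessel function.

**Lemma 7.** Let $f(\vartheta)=2/\sqrt{\vartheta(2\pi-\vartheta)}$. The eigenvalues of (6) satisfy $\lambda_1\le C\sqrt M$ and

$$f\Big(\frac{j\pi}{M+1}\Big)\le\lambda_j\le f\Big(\frac{(j-1)\pi}M\Big).$$

Consequently, $\boldsymbol\Phi$ satisfies A-1 and A-2 with $\psi(v)=v/4$.

*Proof:* See Appendix G. ∎

Theorems 4 and 5, with $\alpha=\frac12$, now give the following result.

**Corollary 8.** Consider (6) under A-1. For each sufficiently small $\varepsilon>0$ and all large $M$, the least order with loss at most $\varepsilon$ is

$$\Theta\Big(\Big(\frac M{\log M}\Big)^{1/4}\log\frac1\varepsilon\Big)\ \text{(statistical)},\qquad \Theta\Big(M^{1/5}\log^{4/5}\frac1\varepsilon\Big)\ \text{(instantaneous)}.$$

The implied constants do not depend on $\varepsilon$. Furthermore, $r^{\rm st}\to0$ if and only if $J=o((M/\log M)^{1/4})$, and $r^{\rm in}\to0$ if and only if $J=o(M^{1/5})$.

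Further examples arise when $\lambda_j$ is the upper $j/(M+1)$ quantile of a fixed distribution. The table gives the order needed for a small fixed loss, up to constant factors. Each profile is listed up to a bounded term.

| Distribution | $\psi(v)$ | Statistical | Instantaneous |
|---|---|---|---|
| Tail $e^{-\lambda^\beta}$, $\beta\ge\frac12$ | $\frac1{2\beta}\log(1+v)$ | $1$ | $1$ |
| Tail $e^{-\lambda^\beta}$, $0<\beta<\frac12$ | $\frac1{2\beta}\log(1+v)$ | $(\log M)^{1/(2\beta)}$ | same |
| $\log\lambda\sim\mathcal N(0,\varsigma^2)$ | $\varsigma\sqrt{v/2}$ | $e^{\varsigma\sqrt{(\log M)/2}}$ | same |
| Tail $\lambda^{-1/\alpha}$, $0<\alpha<1$ | $\alpha v/2$ | $(M/\log M)^{\alpha/2}$ | $M^{\alpha/(2+\alpha)}$ |

**Remark 1.** These results do not contradict [1], whose exponential correlation model has bounded norm. The growth is also slow. In (6), the interference of maximum ratio transmission is governed by $\operatorname{tr}(\boldsymbol\Phi^2)/M$, which diverges only logarithmically. We do not claim that TPE performs poorly at any particular finite array size.

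## VI. Conclusion

Within the class A-2, a bounded TPE order suffices for every prescribed loss exactly when $\int e^{-\psi}$ diverges. Otherwise, the order is discounted by the square root of a single covariance eigenvalue. Its index is $\log M$ for statistical coefficients and $J$ for instantaneous ones. Clarke's model belongs to the second case, and a covariance-dependent filter restores a bounded order. We have not determined the constants in (5), nor treated imperfect channel knowledge or user-specific covariances.

## Appendix A: Useful Lemmas

**Lemma 9 (Matrix deviation [16]).** Let $\mathcal T\subset\mathbb C^M$ be bounded and let $\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. With probability at least $1-4e^{-v^2}$,

$$\sup_{\mathbf y\in\mathcal T}\Big|\|\mathbf Z^H\mathbf y\|-\sqrt K\|\mathbf y\|\Big|\le C\Big(\mathbb E\sup_{\mathcal T}|\mathbf g^H\mathbf y|+v\sup_{\mathcal T}\|\mathbf y\|\Big).$$

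The result in [16] is real. The complex version follows by applying it to the real and imaginary parts of $\mathbf Z^H\mathbf y$.

**Lemma 10.** Let $F$ be entire, of exponential type at most $\omega$, and bounded on $\mathbb R$.

1. We have $|F(z)|\le\|F\|_\infty e^{\omega|\operatorname{Im}z|}$ and $\|F'\|_\infty\le\omega\|F\|_\infty$.
2. Suppose that $|F|$ attains $\|F\|_\infty$ in an interval $I$, and that $\mathcal E\subset I$ has positive measure. Then
$$\|F\|_\infty\le(C|I|/|\mathcal E|)^{6\omega|I|}\sup_{\mathcal E}|F|.$$

*Proof:* Part 1 is classical [17]. For part 2, we use [18, Lemma 1]. It states that if $\varphi$ is analytic in $|z|<5$, $|\varphi(0)|\ge1$, and $|\varphi|\le A$ in $|z|\le4$, then

$$\sup_I|\varphi|\le(C/|\mathcal E|)^{\log_2A}\sup_{\mathcal E}|\varphi|$$

for every unit interval $I\ni0$ and every $\mathcal E\subset I$ of positive measure. After translating and rescaling $F$, part 1 allows $A=e^{4\omega|I|}$. ∎

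**Lemma 11 (Localization).** Assume A-1 and A-2, and let $\epsilon=\frac12-a$. Almost surely, for all large $M$ and all $j\le\min(M,K)$,

$$|u_j-\ell_j|\le C(1+\ell_j)^{-\epsilon}.\tag{7}$$

*Proof:* Take $\boldsymbol\Phi$ diagonal. The $u_j$ are the singular values of $\mathbf A=\mathbf Z^H\boldsymbol\Phi^{1/2}/\sqrt K$. We apply Lemma 9 with $v=\log M$ to $O(M)$ sets, so the failure probabilities are summable. Put $j'=N(\ell_j/2)\ge j$. By (3),

$$\ell_j(\sqrt{j'}+\log M)/\sqrt K\le C(1+\ell_j)^{-\epsilon}.$$

Lemma 9 for the unit sphere of the first $j$ coordinates, together with the min-max principle, gives

$$u_j\ge\ell_j\big(1-C(\sqrt j+\log M)/\sqrt K\big).$$

This is the lower bound.

For the upper bound, let $\mathbf w$ be a unit vector supported on the coordinates $j,\dots,M$, and let $\mathbf w'$ be its part beyond $j'$. Apply Lemma 9 to the vectors $\boldsymbol\Phi^{1/2}\mathbf w$ with $\|\mathbf w'\|\le\eta$. The expected supremum is at most $\ell_j\sqrt{j'}+\eta\sqrt{\operatorname{tr}\boldsymbol\Phi}$, so

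$$\|\mathbf{Aw}\|\le\ell_j\big(1-\tfrac38\|\mathbf w'\|^2\big)+C(1+\ell_j)^{-\epsilon}+C\eta.$$

The choice $\eta=1$ settles the case $\ell_j\le1$. For $\ell_j>1$, it gives $\|\mathbf{Aw}\|\le\ell_j$ whenever $\|\mathbf w'\|\ge C'\ell_j^{-1/2}$, with a suitable constant $C'$. The choice $\eta=C'\ell_j^{-1/2}$ covers the remaining vectors. ∎

**Lemma 12 (Counting).** Assume A-2 and (7). For each $\eta>0$, there is $B(\eta)\ge8\eta+2$ with the following property. Let $u\ge B(\eta)$, $j=N(u)\ge16C_0$, and $g=4C_0u/j$. Then

$$1+\ell_j\le4u,\qquad |u_j-u|\le g+\eta.$$

If $g\le\eta$, at least $\eta j/(8C_0u)$ of the $u_i$ lie within $2\eta$ of $u$.

*Proof:* By (3), a large $B(\eta)$ ensures $2j\le\min(M/2,K)$. Since $\ell_{j+1}<u\le\ell_j$, condition (2) gives $1+\ell_j\le2(1+u)\le4u$. Hence all gaps with indices in $[j,2j]$ are at most $g\le u/4$.

If $ng\le u/4$, it follows that $|\ell_{j+i}-u|\le ng$ for $0\le i<n$. For these indices, the error in (7) is at most $\eta$ when $B(\eta)$ is large. Take $n=1$ and $n=\lfloor\eta/g\rfloor$, respectively. ∎

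## Appendix B: Proof of Lemma 2

For any precoder, the Cauchy–Schwarz inequality gives

$$\frac1K\sum_k\sqrt{\mathrm{SINR}_k}\le\frac{\|\mathbf H\|\|\mathbf G\|}{K\sigma}=\Big(\frac1\xi\int x\,d\nu_M\Big)^{1/2}.\tag{8}$$

The right side is bounded in $L^2$, which proves uniform integrability. It is also a.s. at most $C$ for large $M$. By Jensen's inequality, any set of at most $\eta K$ users then contributes at most $2\eta\log_2(1+C/\eta)$ to $R$.

For $\mathbf G\propto\mathbf Hp(\mathbf W)$, direct substitution gives $(1+\mathrm{SINR}_k)^{-1}=1-|S_k|^2/V_k$, where

$$S_k=\int xp\,d\nu_{M,k},\qquad V_k=\int x^2|p|^2d\nu_{M,k}+\xi\int x|p|^2d\nu_M.$$

*Part 1.* We have $1-|S_k|^2/V_k\le1-2\operatorname{Re}S_k+V_k$. The average of the right side over $k$ is $E_M+\|p-p_\star\|_M^2$. Now apply Jensen's inequality.

*Part 2.* Suppose that $R(p)\ge\delta$. By (8), there is $\eta=\eta(\delta)\in(0,1)$ such that at least $5\eta K$ users have $|S_k|^2\ge\eta V_k$.

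Each column of $\mathbf U$ is a normalized Gaussian vector. By Hoeffding's inequality and a union bound, a.s. for large $M$, every column has at most $2\eta K$ entries with $|U_{kj}|^2<\eta/K$. Apply Markov's inequality with the weights $x_j^2|p(x_j)|^2$. It shows, simultaneously for all $p$, that all but $4\eta K$ users have $V_k\ge\frac\eta2\|p\|_M^2$.

At least $\eta K$ users satisfy both inequalities. Hence, for every $B>0$,

$$\frac{\eta^2}{\sqrt2}\|p\|_M\le\frac1K\sum_k|S_k|\le\int x|p|\,d\nu_M\le B\max_{[0,B]}|p|+\sqrt{C/B}\,\|p\|_M.$$

A large $B$ proves the claim.

*Part 3.* Concentration on the sphere shows that, a.s.,

$$\max_k\Big|\int\varphi\,d\nu_{M,k}-\int\varphi\,d\nu\Big|\to0$$

for a countable dense family of continuous compactly supported $\varphi$, and hence for all such $\varphi$.

Pass to a subsequence on which $R(p_M)$ tends to its upper limit, which we may assume positive. By part 2, $\|p_M\|_M$ is bounded, so $\|p\|_\nu<\infty$. The region $x>B$ contributes $O(B^{-1/2})$ to $\frac1K\sum_k|S_k|$. Truncation therefore gives

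$$\frac1K\sum_k\Big|S_k-\int xp\,d\nu\Big|\to0,\qquad\liminf\min_kV_k\ge\|p\|_\nu^2.$$

Since $2^{-\overline R(p)}=1-|\int xp\,d\nu|^2/\|p\|_\nu^2$, all but $o(K)$ users have rate at most $\overline R(p)+o(1)$. The other users contribute $o(1)$ by (8). ∎

## Appendix C: Proof of Theorem 3

Divergence of the integral implies $\psi'(v)\to0$, where $\psi'$ is the right derivative. By (1) and (7), a.s. for large $M$,

$$\int x^nd\nu_M\le C^{n+1}\int_0^\infty e^{2n\psi(v)-v}dv<\infty.\tag{9}$$

Let $m_n$ be the moments of the measure $x(x+\xi)\,d\nu$, and let $v_n=\inf\{v:\psi'(v)\le\frac1{4n}\}$. Since $2n\psi(v)-v/2\le2n\psi(v_n)$, (9) gives $m_n\le C^{n+1}e^{2n\psi(v_n)}$.

The series $\sum_ne^{-\psi(v_n)}$ diverges. This is immediate if $\psi$ is bounded. Otherwise,

$$\sum_{n\ge1}e^{-\psi(v_n)}=\sum_{n\ge1}\int_{v_n}^\infty\psi'e^{-\psi}dv\ge\int_0^\infty\Big(\frac1{4\psi'}-1\Big)\psi'e^{-\psi}dv=\infty.$$

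Hence $\sum_nm_n^{-1/(2n)}=\infty$.

Carleman's theorem [19] states that polynomials are dense in $L^2$ of a finite measure on $\mathbb R$ whose moments $m_n$ of order $2n$ satisfy this condition. Apply it to the symmetric image of $x(x+\xi)\,d\nu$ under $x\mapsto\pm\sqrt x$, and take even parts. We obtain polynomials $p$ with arbitrarily small $\|p-p_\star\|_\nu$.

For each of them, (9) and weak convergence give $\|p-p_\star\|_M\to\|p-p_\star\|_\nu$. Lemma 2.1 and Fatou's lemma complete the proof. ∎

## Appendix D: Proof of the Upper Bound in Theorem 4

The case $t=0$ is trivial, so let $t>0$. We construct $q$ of degree at most $J$ such that, a.s. for large $M$,

$$\max_j|q(x_j)|\le1,\qquad q(-\xi)\ge\cosh(ct).\tag{10}$$

The polynomial $p(x)=(1-q(x)/q(-\xi))/(x+\xi)$ then has degree less than $J$ and satisfies

$$\|p-p_\star\|_M^2\le\frac{1-E_M}{\cosh^2(ct)}.$$

Lemma 2.1 gives the claim. Below, we use $T_n(1+2y^2)\ge\cosh(ny)$ for $0\le y\le1$.

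### A. Instantaneous Coefficients

Here $J\to\infty$ and $J=o(M)$. Let $n=\lfloor J/2\rfloor$ and

$$q(x)=T_n(1-2x/x_n)\prod_{j\le n}(1-x/x_j).$$

This polynomial vanishes at $x_1,\dots,x_n$ and is bounded by one on $[0,x_n]$. We have $u_n\to\infty$, and $u_n\le C(1+\ell_J)$ by (3) and (7). Thus (10) holds.

### B. Statistical Coefficients

Put $v=\log M$ and $s=\lfloor c_1\psi(v)\rfloor$, where $c_1\in(0,1)$ is a small constant. Then $s\to\infty$, $s\le v$, and $\log\ell_s\ge\psi(v)/2-C$.

Let $y=\psi(v)/v$. By concavity, the slope of $\psi$ on $[v/2,\infty)$ is at most $2y$. Hence

$$\log\frac{1+\ell_s}{1+\ell_{\lceil v\rceil}}\le C+2y\log\frac{C}{c_1y},\tag{11}$$

which is bounded for fixed $c_1$. Since $e^{-\psi}$ is decreasing and integrable, $ve^{-\psi(v)}\to0$. Thus $J/\log M\to\infty$, and $n=\lfloor J/4\rfloor\ge s$ for large $M$.

With $\Lambda=(\ell_s+1)^2$ and $n_j=\lceil n/\sqrt{sj}\,\rceil$, define the deterministic polynomial

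$$q(x)=T_n(1-2x/\Lambda)\prod_{j\le s}(1-x/\lambda_j)^{n_j}.$$

Its degree is at most $3n+s\le4n\le J$. It is bounded by one on $[0,\Lambda]$, which contains every $x_j$ with $j>s$.

For $j\le s$, (7) gives $|1-x_j/\lambda_j|\le3/\ell_s$. By (3), each other linear factor is at most $Cs/j$ in modulus at $x_j$, and the Chebyshev factor is at most $(Cs/j)^n$. Therefore

$$\log|q(x_j)|\le4n\log\frac{Cs}j-n_j\log\frac{\ell_s}3\le n\Big(4\log\frac{Cs}j-\frac1{3c_1}\sqrt{\frac sj}\Big)\le0,$$

provided that $c_1$ is small. Finally, $q(-\xi)\ge T_n(1+2\xi/\Lambda)$, so (11) gives (10). ∎

## Appendix E: Proof of the Lower Bound in Theorem 4

We show that polynomials with a nonvanishing rate and a bounded effective order have entire limits of controlled growth. Such functions stay at a positive distance from $p_\star$.

### A. Damping Sequences

For a summable sequence $d_k\ge0$, put

$$\Omega(z)=\prod_k\operatorname{sinc}(d_kz),\qquad\Pi(u)=\prod_k\min\Big(1,\frac1{d_ku}\Big).$$

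Products of this kind go back to Ingham [20]. The function $\Omega$ has type at most $\sum_kd_k$, and $|\Omega(u)|\le\Pi(u)$ for $u>0$. We call $(d_k)$ a *damping sequence* if, for some constant $C_d$,

$$\Pi\big((1+\ell_j)/8\big)\le C_d\sqrt{j/M}\qquad\text{for all }j\le M.\tag{12}$$

Take $d_k=8C_0e^{1-\psi(k)}$ for $k>k_0$, and $d_k=0$ otherwise. By (1), each factor with $k_0<k\le\log(M/j)$ on the left of (12) is at most $1/e$. Thus (12) holds. Since $e^{-\psi}$ is integrable, we can fix $k_0$ so that $\sum_kd_k\le1/75$. We call this the *standard* sequence.

### B. Compactness

**Lemma 13.** There is a constant $C_\star\ge1$ with the following property. Let $t>0$, $\omega=C_\star t$, $\eta=1/(8\omega)$, and $B=B(\eta)$. Let $(d_k)$ be a damping sequence with sum at most $t$. Along a subsequence, let $p_M$ have degree less than $J$ and be uniformly bounded on $[0,B^2]$. Suppose that one of the following conditions holds, with constants $C',\delta>0$.

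- **(I)** We have $t^{\rm in}\le t$. For a fixed realization satisfying (7), $\|p_M\|_M\le C'$.
- **(S)** We have $t^{\rm st}\le t$. The $p_M$ are deterministic, and $\Pr(\|p_M\|_M\le C')\ge\delta$.

Then a further subsequence converges locally uniformly on $\mathbb C$ to an entire function $p$, and for some finite $C''$,

$$|p(z^2)\Omega(z)|\le C''e^{\omega|\operatorname{Im}z|}.\tag{13}$$

*Proof:* We multiply $p_M(z^2)$ by two damping factors and bound the product at its maximum.

*Step 1: the cutoff.* In case (S), let $s_0=\lceil\log M\rceil$. In case (I), let $s_0$ be the largest integer with $s_0\le t(1+\ell_{s_0})$. In both cases, $s_0\to\infty$, $s_0=o(M)$, and $J\le t(1+\ell_{s_0})$.

Let $\kappa\ge2$ be an integer, to be fixed in terms of the model only. Put $s=\kappa s_0$ and $L=\ell_s$. Then $L\to\infty$, and (3) gives $J\le C\sqrt\kappa\,tL$. In case (I), maximality of $s_0$ also gives $tL\le2s_0$.

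*Step 2: the damped function.* Let $n_k$ be the least positive odd integer with $n_k\ge2Ld_k$, and put

$$\Omega_M(z)=\prod_k\frac{\sin(n_k\arcsin(z/2L))}{n_kz/2L}.$$

The $k$th factor is an even polynomial of degree $n_k-1\le4Ld_k$. On $[0,2L]$, we have $|\Omega_M|\le\Pi$.

Each factor converges to $\operatorname{sinc}(d_kz)$. Factoring it over its real zeros shows that it differs from one by at most $\exp((n_k^2-1)|z|^2/24L^2)-1$. Since $n_k^2-1\le CL^2d_k^2$, we have $\Omega_M\to\Omega$ locally uniformly.

The polynomial $Q(z)=p_M(z^2)\Omega_M(z)$ has degree at most $2J+4tL$. This is at most $D=\lfloor\omega L/32\rfloor$ if $C_\star=C_1\sqrt\kappa$, with $C_1$ large and independent of $\kappa$. Define

$$F(z)=Q(z)\operatorname{sinc}(16z/L)^{2D}.$$

This function is even, has type at most $\omega$, and vanishes at $\pm\infty$.

On $[-L/16,L/16]$, we have $|Q|\le4^D\|F\|_\infty$. A polynomial of degree $D$ that is bounded by one on $[-1,1]$ is bounded by $(2|y|)^D$ at real $y$ outside this interval. Hence

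$$|F(u)|\le(L/2u)^D\|F\|_\infty\qquad(u\ge L).$$

Thus $|F|$ attains its maximum at some $u\in[0,L]$.

We claim that $\|F\|_\infty$ is bounded in $M$. This is clear if $u\le B$. Otherwise, let $j=N(u)\ge s$ and $g=4C_0u/j$.

*Step 3: dense eigenvalues, $g\le\eta$.* In case (S), fix any realization satisfying both (7) and $\|p_M\|_M\le C'$. By Lemma 12, at least $\eta j/(8C_0u)$ singular values lie within $2\eta$ of $u$. One of them, say $v\in[u/2,2L]$, satisfies

$$v^4|p_M(v^2)|^2\le C'^2K\,\frac{8C_0u}{\eta j}.$$

Hence $|p_M(v^2)|=O(\sqrt{M/j})$. Since $v\ge(1+\ell_j)/8$, (12) shows that $|F(v)|$ is bounded. Lemma 10.1 gives

$$|F(v)|\ge(1-2\eta\omega)\|F\|_\infty=\tfrac34\|F\|_\infty,$$

which proves the claim in this case.

In case (I), we have $\omega g\le4C_0\omega L/s\le C/\sqrt\kappa$. For large $\kappa$, this step therefore always applies.

*Step 4: sparse eigenvalues, $g>\eta$.* We are now in case (S), so $F$, $u$, and $j$ are deterministic. Put

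$$I=[u-2g,u+2g]\subset[u/2,2L],\qquad\mathcal E=\{v\in I:|p_M(v^2)|\le C'\sqrt K\}.$$

By (S) and Lemma 12, $\Pr(u_j\in\mathcal E)\ge\delta/2$ for large $M$.

The variable $u_j$ is the product of $\|\mathbf Z\|$ and an independent factor. Since $\|\mathbf Z\|^2$ is Gamma distributed with shape $MK$, the density of $\log u_j$ is at most $\sqrt{MK}$. As $\mathcal E\subset[1,\infty)$, it follows that $|\mathcal E|\ge c\delta/M$. In particular, $C|I|/|\mathcal E|\le M^2$ for large $M$.

By (3) and $1+\ell_j\le4u$, we have $L/u\le Cj/s$. Hence $u^2/L\ge cgs\ge c\kappa g\log M$. Since $|\operatorname{sinc}y|\le e^{-cy^2}$ for $|y|\le32$,

$$\sup_{\mathcal E}|F|\le C'\sqrt K\,e^{-c\omega u^2/L}\le C'\sqrt K\,M^{-c\kappa\omega g}.$$

Here $c$ does not depend on $\kappa$. Lemma 10.2 now gives

$$\|F\|_\infty\le C'\sqrt K\,M^{(48-c\kappa)\omega g}.$$

Because $\omega g>1/8$, this is bounded once $c\kappa\ge52$.

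*Step 5: the limit.* Lemma 10.1 gives $|F(z)|\le C''e^{\omega|\operatorname{Im}z|}$. Since $D/L^2\to0$, the sinc power tends to one locally uniformly. Thus $p_M(z^2)$ is bounded on every circle that avoids the zeros of $\Omega$. The maximum principle and Montel's theorem give the subsequence and (13). ∎

### C. Distance to RZF

**Lemma 14.** If an entire function $p$ satisfies (13) for the standard sequence and some $\omega\ge1$, then $\|p-p_\star\|_\nu\ge e^{-C\omega}$. The constant $C$ does not depend on $C''$.

*Proof:* Let $\tilde\nu$ be the image of $\nu$ under $x\mapsto\sqrt x$, and let $B_1=B(1/2)$. For fixed $u\ge B_1$, the number $N(u)$ is of order $M$. Lemma 12, (12), and weak convergence give

$$\tilde\nu([u-1,u+1])\ge c\,\Pi(u/2)^2/u\ge c\,\Pi(u/2)^3.$$

Put $q(x)=1-(x+\xi)p(x)$, and assume that

$$\varrho^2=\|p-p_\star\|_\nu^2=\int\frac x{x+\xi}|q|^2d\nu$$

is finite. By Markov's inequality and (4), each interval $[u-1,u+1]$ with $u\ge B_1$ contains a set $\mathcal E_u$ such that

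$$|\mathcal E_u|\ge c\,\Pi(u/2)^3,\qquad|q(v^2)|\le C\varrho\,\Pi(u/2)^{-3/2}\quad(v\in\mathcal E_u).$$

Let $n=\lceil72\omega\rceil$ and $F(z)=q(z^2)\Omega(z)^{n+2}$. This even function has type at most $\omega+(n+2)/75\le2\omega$. It vanishes at $\pm\infty$, because $\Omega$ decays faster than any power. Let $|F|$ attain its maximum at $u\ge0$.

If $u\ge B_1$, Lemma 10.2 on $[u-1,u+1]$ gives

$$\|F\|_\infty\le\big(C\,\Pi(u/2)^{-3}\big)^{24\omega}\,C\varrho\,\Pi(u/2)^{n+1/2}\le e^{C\omega}\varrho.$$

If $u<B_1$, the same bound follows with $I=[0,B_1+1]$ and the set $\mathcal E_{B_1}$.

Finally, $q(-\xi)=1$ and $\Omega(i\sqrt\xi)\ge1$. Hence $1\le|F(i\sqrt\xi)|\le e^{2\omega\sqrt\xi}\|F\|_\infty$, which proves the lemma. ∎

### D. Completion of the Proof

Suppose that $t^\bullet\to t$. We use Lemma 13 with the standard sequence and with $t+1$ in place of $t$.

For instantaneous coefficients, fix a realization for which Lemmas 2 and 11 hold. Take a subsequence and polynomials $p_M$ whose rates tend to $\limsup_M\sup_pR(p)$. If this limit is zero, the loss is $r_\star$. Otherwise, the rates eventually exceed some $\delta>0$. Normalize $p_M$ to have maximum modulus one on $[0,\max(B_\delta,B^2)]$. Lemma 2.2 then gives condition (I).

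For statistical coefficients, take deterministic $p_M$ whose mean rates tend to $\limsup r^{\rm st}$, again assumed positive. Uniform integrability gives $\Pr(R(p_M)\ge\delta)\ge2\delta$ for some $\delta>0$. The same normalization gives condition (S).

In both cases, a subsequence converges to an entire function $p\not\equiv0$ that satisfies (13). By (4), $\|p\|_\nu>0$. Lemma 2.3, together with Lemma 14 applied to every multiple $\gamma p$, yields

$$\limsup R(p_M)\le\overline R(p)\le r_\star-e^{-C(1+t)}\qquad\text{a.s.}$$

Uniform integrability transfers this bound to the means, which proves (5).

If $t^\bullet\not\to\infty$, the lower bound applies along a subsequence, so $\Delta^\bullet\not\to0$. If $t^\bullet\to\infty$, then (2) allows us to choose smaller orders whose effective order tends to any prescribed finite $t>0$. The upper bound and monotonicity in $J$ give $\Delta^\bullet\to0$. ∎

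## Appendix F: Proof of Theorem 5

Obtain an entire limit $p$ as in Appendix E-D. Let $m=\lceil1/\alpha\rceil$. For every $\epsilon>0$, the sequence with $m$ terms equal to $\epsilon$ and all others zero satisfies (12). Since $t^\bullet\to0$, Lemma 13 applies again with $t=m\epsilon$ and gives

$$|p(z^2)\operatorname{sinc}(\epsilon z)^m|\le C_\epsilon e^{C\epsilon|\operatorname{Im}z|}.$$

Divide by the sinc power away from its zeros, and use the maximum principle near them. This gives

$$|p(z^2)|\le C'_\epsilon(1+|z|)^me^{C\epsilon|\operatorname{Im}z|}.$$

By the Paley–Wiener–Schwartz theorem, $p(z^2)$ is the Fourier transform of a distribution supported in $[-C\epsilon,C\epsilon]$. Since $\epsilon$ is arbitrary, $p$ is a polynomial.

By (1) and (7), $\nu([x,\infty))\ge cx^{-1/\alpha}$ for large $x$. If $\deg p\ge J_{\rm sat}$, then $2(\deg p+1)\ge1/\alpha$, so $\|p\|_\nu=\infty$ and $\overline R(p)=0$. Lemma 2.3 and uniform integrability therefore give the upper bound on the rate.

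Conversely, $\int x^bd\nu_M$ is a.s. bounded for each $0<b<1/\alpha$. Hence $\|p-p_\star\|_M\to\|p-p_\star\|_\nu$ for every fixed polynomial of degree less than $J_{\rm sat}$. Lemma 2.1 gives the matching lower bound. ∎

## Appendix G: Proof of Lemma 7

We express (6) as a mixture of exponential correlation matrices. Conjugation by $\operatorname{diag}((-1)^m)$ turns $\boldsymbol\Phi$ into the Toeplitz matrix with entries

$$b_n=(-1)^n\mathrm J_0(\pi n)=\frac1{2\pi}\int_0^{2\pi}f(\vartheta)e^{in\vartheta}d\vartheta.$$

The function $f$ is analytic in the strip $0<\operatorname{Re}\vartheta<2\pi$ and vanishes at infinity. Moreover, $f(2\pi+iy)=\overline{f(iy)}$. For $n\ge0$, moving the contour to the two vertical half-lines gives

$$b_n=\int_0^\infty e^{-ny}w(y)\,dy,\qquad w(y)=-\frac2\pi\operatorname{Im}\,(y^2+2\pi iy)^{-1/2}>0.$$

The weight $w$ is integrable and at most $Cy^{-1/2}$. Hence $b_n\le C/\sqrt n$ for $n\ge1$, and $\lambda_1\le C\sqrt M$.

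Let $\mathbf K_q=[q^{|m-n|}]$, where $0<q<1$. Let $\mathbf A$ be the adjacency matrix of the path on $M$ vertices, and let $\mathbf E=\operatorname{diag}(1,0,\dots,0,1)$. The classical formula for the inverse [21] is

$$(1-q^2)\mathbf K_q^{-1}=(1+q^2)\mathbf I-q\mathbf A-q^2\mathbf E.$$

Put $\varphi_q(x)=(1-q^2)/(1+q^2-qx)$. Since $0\le q^2\le q$, inversion gives

$$\varphi_q(\mathbf A)\preceq\mathbf K_q\preceq\varphi_q(\mathbf A+\mathbf E).\tag{14}$$

The eigenvalues of $\mathbf A$ are $2\cos\frac{j\pi}{M+1}$, and those of $\mathbf A+\mathbf E$ are $2\cos\frac{(j-1)\pi}M$. Comparison of Fourier coefficients gives

$$\int_0^\infty\varphi_{e^{-y}}(2\cos\vartheta)\,w(y)\,dy=f(\vartheta),\qquad0<\vartheta<2\pi.$$

Integrate (14) against $w$, with $q=e^{-y}$. For the upper bound, restrict to the orthogonal complement of the first eigenvector of $\mathbf A+\mathbf E$. Since $f$ decreases on $(0,\pi]$, the min-max principle gives the stated bounds on $\lambda_j$.

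These bounds imply that the eigenvalue distribution converges and that $\lambda_j=\Theta(\sqrt{M/j})$. This is (1) with $\psi(v)=v/4$. Finally, $\sqrt\vartheta f(\vartheta)$ is increasing, so

$$\lambda_j/\lambda_{j+1}\le\sqrt{(j+1)/(j-1)}\qquad(j\ge2).$$

This proves (2), whose case $j=1$ is trivial. ∎
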